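# Extracting I.I.D. Samples from Independent Data with Unknown, Well-Spaced Change Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifier-based change point detection treats a stretch of data containing change points as if it were an i.i.d. sample from the mixture of its segment distributions. We determine when it can be turned into one. Consider $n$ independent observations whose distribution is constant on unknown segments of length at least $\Delta$. From $n$, $m$ and $\Delta$ alone we construct a random subsample of size $m=\rho n$ whose total variation distance from an i.i.d. sample of the mixture is at most $C(n/\Delta)\exp(-c\Delta(\rho-1-\log\rho))$, for arbitrary segment distributions. For $\Delta\le n/4$ and $m>\Delta$ this is optimal up to the two constants, even among methods that see the data and know the change points. In particular, $(1-o(1))n$ asymptotically i.i.d. observations can be extracted exactly when $\Delta/\log n\to\infty$.

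If $\Delta$ exceeds a large multiple of $\log n\log\log n$, a variant retains coarse time labels. It yields a multiple change point procedure that fits a classifier only once. The total energy of the sufficiently strong change points that it misses is bounded in terms of the classifier's ordinary i.i.d. risk.

# 1 Introduction

Londschien (2019) and Londschien et al. (2023) detect change points by labeling observations according to their position in time and training a classifier on these labels. The aim is to make supervised learning available as a black box. Since fits are expensive, the classifier is trained on a few guessed segmentations, so each class may contain unknown change points. The analysis replaces such a class by the mixture of its segment distributions. However, standard guarantees for classifiers concern i.i.d. data. The consistency theorems in both works cover one change point, and they assume that the classifier converges on the heterogeneous data it receives.

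The two sampling models differ. In an i.i.d. sample from the mixture, the numbers of observations from the $K$ segments are multinomial, whereas in the time series they are fixed. A uniform subsample containing a fraction $\rho$ of the data still has count variances that are too small, by a factor of about $1-\rho$. The finite de Finetti bound of Stam (1978), see also Diaconis and Freedman (1980), shows that a uniform subsample is asymptotically i.i.d. if its size is $o(n/\sqrt K)$. For segments of logarithmic length this is little more than $\sqrt n$. Han and Niles-Weed (2024) reach size $o(n)$ for families with bounded $\chi^2$-capacity whose members are uniformly non-singular.

If the segments are known, one can draw multinomial counts and take that many observations from each segment. This is inverse sampling in survey statistics (Hinkins et al., 1997), and essentially Poissonization in distribution testing. Garg et al. (2023) construct specific tests for a mixture from two or three draws per source. Their tests use the source labels, and they show that pooling the draws can destroy sublinear sample complexity. In change point problems the source labels are unknown, and without assumptions on the distributions they cannot be estimated.

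We show that the labels are not needed. A single random set of indices, drawn before seeing the data, imitates sampling with replacement for every well-spaced segmentation.

## 1.1 Our Contribution

Section 2 reduces the problem to the construction of a counting process. Sections 3.1 and 3.2 give constructions for large and small sampling fractions. Section 3.3 contains the main result, Theorem 4, and a lower bound that matches it up to constants. For independent data with segments much longer than $\log n$, every i.i.d. guarantee for a bounded loss therefore transfers, with the mixture as target, after discarding a vanishing fraction of the observations. Section 4 adds time labels and analyzes multiple change point detection with one classifier fit.

Our main tool is the classical quantile coupling. The closest probabilistic precedent that we know is the construction of non-Poisson processes with Poisson counts on intervals (Moran, 1967; Daley and Vere-Jones, 2003, Section 2.3). Those processes also have Poisson counts on short intervals, so they contain close pairs of points. We have to exclude repeated points altogether, even when almost every site is occupied.

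# 2 Sampling Methodologies

Let $X_1,\dots,X_n$ be independent, with distributions $\tilde P_1,\dots,\tilde P_n$ on an arbitrary measurable space. Let $0=\alpha_0<\dots<\alpha_K=n$ be the segment boundaries, so that $\tilde P_i=P_k$ for $i\in(\alpha_{k-1},\alpha_k]$ and $P_k\ne P_{k+1}$. We call the segmentation, and the sequence, *$\Delta$-spaced* if every segment has length at least the integer $\Delta\ge1$. Write
$$P_{(0,n]}:=\frac1n\sum_{i=1}^n\tilde P_i .$$

A *design* of size $m$ is a random vector $(I_1,\dots,I_m)$ of distinct indices, independent of the data. Its *error* is
$$d_{TV}\Big(\mathcal L(X_{I_1},\dots,X_{I_m}),\;P_{(0,n]}^{\otimes m}\Big).$$

Throughout,
$$\rho:=m/n,\qquad \Lambda(\rho):=\rho-1-\log\rho .$$
We have $(1-\rho)^2/2\le\Lambda(\rho)\le\log(1/\rho)$ on $(0,1]$, and $\Lambda(\rho)\le(1-\rho)^2$ on $[1/2,1]$. The letters $c,C$ denote positive universal constants that may change between occurrences. The *$u$-quantile* of a law on the integers with distribution function $F$ is the integer $y$ with $F(y-1)<u\le F(y)$.

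## 2.1 The Case of Known Change Points

Let $T_1,\dots,T_m$ be independent and uniform on the real interval $(0,n]$, and set
$$S(t):=\#\{r:T_r\le t\}.$$
An oracle takes $S(\alpha_k)-S(\alpha_{k-1})$ observations from segment $k$ and shuffles the result. This produces an i.i.d. sample unless some segment is asked for more observations than it has. By Chernoff's bound the error is at most
$$\frac n\Delta e^{-\Delta\Lambda(\rho)}. \tag{2.1}$$

## 2.2 The Case of Unknown Change Points

The indices $\lceil T_r\rceil$ have the right counts for every segmentation, but they contain repetitions. Moving a repeated index to a free site may move it across a change point. Such moves can be made to cancel in distribution.

**Example.** *Let $\Delta\ge2$. Choose one of the pairs $(i,i)$ and $(i-1,i+1)$ by a fair coin. Alternatively, choose one of $(i-1,i)$ and $(i,i+1)$. Since $i$ shares its segment with a neighbor, both experiments give the same law of segment counts. The second never repeats an index.*

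If $n<2\Delta$, there is no change point and every design has error zero. We therefore assume $n\ge2\Delta$ in Lemmas 1–3.

Call a random integer sequence $N=(N(t))_{t=\Delta}^{n-\Delta}$ *exact* if
$$(N(\alpha_1),\dots,N(\alpha_{K-1}))\overset d=(S(\alpha_1),\dots,S(\alpha_{K-1}))$$
for every $\Delta$-spaced segmentation. Call a realization *feasible* if there is a set $A\subset\{1,\dots,n\}$ of size $m$ with $|A\cap(0,t]|=N(t)$ for $\Delta\le t\le n-\Delta$.

**Lemma 1.** *Suppose that $N$ is exact, and feasible with probability at least $1-\delta$. Then there is a design of size $m$ whose error is at most $\delta$ for every $\Delta$-spaced sequence.*

# 3 Construction of the Designs

Both constructions reveal partial information about $S$, chosen so that its values at distant times are conditionally independent. They then replace $S(t)$ by a random quantile of its conditional law. This preserves exactness, and the quantile curves are much more regular than the paths of $S$.

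## 3.1 The Dense Design

Let $1/2\le\rho<1$. Put $B:=\lceil2n/\Delta\rceil$ and $b:=n/B$, so that $\Delta/3\le b\le\Delta/2$. Define overlapping windows
$$W_j:=[(j-1)b,(j+1)b]\cap[0,n],\qquad j=0,\dots,B.$$
Let $\Phi$ and $\varphi$ be the standard Gaussian distribution function and density.

**Algorithm 1:** The dense design

**Step 1:** Tag each $T_r$ with one of the two windows containing it, using a fair coin. Let $F_t$ be the conditional distribution function of $S(t)$ given the tags.

**Step 2:** Draw independent standard Gaussians $G_0,\dots,G_B$. For $t=(j+\theta)b$ with $0\le\theta\le1$, set
$$Z(t):=\cos(\pi\theta/2)G_j+\sin(\pi\theta/2)G_{j+1}.$$

**Return:** $N(t):=$ the $\Phi(Z(t))$-quantile of $F_t$, for $t=\Delta,\dots,n-\Delta$.

Each $F_t$ is the law of a constant plus two independent binomial variables, so the quantiles are easy to compute.

**Lemma 2.** *For $1/2\le\rho<1$, the sequence of Algorithm 1 is exact. It is infeasible with probability at most $C(n/\Delta)e^{-c\Delta(1-\rho)^2}$.*

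## 3.2 The Sparse Design

For small $\rho$ we need an error of the form $\rho^{c\Delta}$, which requires a different construction. Let $\Delta\ge600$ and put
$$b:=\lfloor\Delta/6\rfloor,\qquad\kappa:=\lfloor b/100\rfloor,\qquad B:=\lfloor n/(2b)\rfloor-1.$$
Let $\xi_i:=S(i)-S(i-1)$. Call an integer $t$ a *cut* if
$$S(t+i)-S(t)\le i\quad\text{and}\quad S(t)-S(t-i)\le i\qquad\text{for }i=1,\dots,\kappa.$$

Independently for $j=1,\dots,B$, choose $\tau_j$ uniformly among the cuts in the *zone* $(2jb,(2j+1)b]$. If the zone has no cut, choose uniformly among all its integers. With $\tau_0:=0$ and $\tau_{B+1}:=n$, this defines *cells* $C_j:=(\tau_j,\tau_{j+1}]$.

Draw independent uniform variables $U_1,\dots,U_{B-1}$ on $(0,1)$. For $1\le j<B$ and $t\in[\tau_j,\tau_{j+1}]$, let $N(t)$ be the $U_j$-quantile of the conditional law of $S(t)$ given $\tau$ and $(\xi_i)_{i\notin C_j}$. The conditioning always refers to the original $\xi$. The definitions agree at the endpoints, where $N(\tau_j)=S(\tau_j)$.

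**Lemma 3.** *For $\Delta\ge600$, this sequence is exact. If $\rho\le\rho_0:=(800e)^{-2}$, it is infeasible with probability at most $7(n/\Delta)\rho^{\Delta/1400}$.*

## 3.3 Theoretical Results

Our main result attains the oracle bound (2.1), up to constants, without any information on the locations of the change points.

**Theorem 4.** *For all $1\le\Delta\le n$ and $1\le m\le n$ there is a design of size $m$, depending only on $(n,m,\Delta)$, such that every $\Delta$-spaced sequence of independent observations satisfies*
$$d_{TV}\Big(\mathcal L(X_{I_1},\dots,X_{I_m}),\;P_{(0,n]}^{\otimes m}\Big)\le C\,\frac n\Delta\,e^{-c\Delta\Lambda(\rho)}.$$

Knowing the change points, inspecting the data and synthesizing new observations can improve only the constants.

**Theorem 5.** *Let $\Delta\le n/4$ and $\Delta<m\le n$. There is a $\Delta$-spaced segmentation such that every randomized map $\Psi:\mathbb R^n\to\mathbb R^m$, which may depend on this segmentation, satisfies*
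$$\sup_{P_1,\dots,P_K}d_{TV}\Big(\mathcal L(\Psi(X_1,\dots,X_n)),\;P_{(0,n]}^{\otimes m}\Big)\ge1-\exp\Big(-c\,\frac n\Delta\,e^{-C\Delta\Lambda(\rho)}\Big).$$

Call a sequence of sizes $m=m_n$ *attainable* if there are designs whose worst-case error over all $\Delta_n$-spaced sequences tends to zero.

**Corollary 6.** *Let $n\to\infty$ and $\Delta=\Delta_n$.*

1. *Some $m=(1-o(1))n$ is attainable if and only if $\Delta/\log n\to\infty$.*
2. *Some $m$ with $\liminf m/n>0$ is attainable if and only if $\liminf\Delta/\log n>0$.*
3. *For every $\gamma\in(0,1)$ there is a constant $\Delta$ for which $\lfloor n^{1-\gamma}\rfloor$ is attainable. For constant $\Delta$, no $m=n^{1-o(1)}$ is attainable.*

Let $\delta$ be the bound in Theorem 4. Any procedure run on the subsample has the level, power, coverage and $[0,1]$-valued risk that it has on $m$ i.i.d. draws from $P_{(0,n]}$, up to $\delta$. In particular, fix any model for the mixture and any $[0,1]$-valued loss that depends on the decision and the mixture. The minimax risks for i.i.d. and for $\Delta$-spaced data satisfy
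$$R_{\rm iid}(n)\le R_\Delta(n)\le R_{\rm iid}(m)+\delta.$$
The first inequality holds because an i.i.d. sequence is $\Delta$-spaced. Theorem 5 concerns reductions that work for all distributions, and particular problems may be solvable with shorter segments.

# 4 Application to Classifier-Based Detection

## 4.1 Time Labels

A classifier needs labels as well as observations. Fix an integer $w\le\Delta$, let $M:=\lfloor n/w\rfloor$, and give the indices in the window $((j-1)w,jw]$ the label $j$, for $j=1,\dots,M$.

**Theorem 7.** *Let $w\le\Delta$, $L\ge2$ and*
$$1\le m\le M\big(w-C\sqrt{wL}-CL\log L\big). \tag{4.1}$$
*There are a design and a probability vector $(\pi_1,\dots,\pi_w)$, depending only on $(n,m,w,L)$, with the following property. For every $\Delta$-spaced independent sequence, the pairs $(\lceil I_r/w\rceil,X_{I_r})_{r=1}^m$ are within total variation distance $3Me^{-L}$ of $Q^{\otimes m}$. Under $Q$, the label $J$ is uniform on $\{1,\dots,M\}$ and*
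$$X\mid J=j\ \sim\ R_j:=\sum_{i=1}^w\pi_i\tilde P_{(j-1)w+i}.$$

If window $j$ lies inside segment $k$, then $R_j=P_k$. The weights matter only in windows containing a change. Merging labels gives an approximately i.i.d. training sample for any guessed segmentation on the grid. For $L=2\log n$, $w=o(n)$ and $w/(\log n\log\log n)\to\infty$, we may take $m=(1-o(1))n$.

## 4.2 Detection with a Single Fit

Fix $\delta\in(0,1)$ and set $L:=\log(8n^4/\delta)$. Let $w\le\Delta/8$. We apply Theorem 7 to the $\lceil n/2\rceil$ odd-indexed observations, and $M$, $m$ and $Q$ now refer to that subsequence. Condition (4.1) can be met once $w\ge CL\log L$.

**Algorithm 2:** Detection with a single fit

**Step 1:** Train an $M$-class classifier $\hat p$ on the labeled subsample. For labels $j,j'$ set, with $0/0:=0$,
$$\psi_{jj'}:=\frac{\sqrt{\hat p_j}-\sqrt{\hat p_{j'}}}{\sqrt{\hat p_j}+\sqrt{\hat p_{j'}}}.$$

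**Step 2:** For even $t$ and $d\ge1$, flag the interval $[t-2d+2,t+2d]\subset[1,n]$ if, for some $j,j'$, the differences $Y_i:=\psi_{jj'}(X_{t-2i+2})-\psi_{jj'}(X_{t+2i})$ satisfy
$$\sum_{i=1}^dY_i>\Big(2L\sum_{i=1}^dY_i^2\Big)^{1/2}.$$

**Step 3:** Select a shortest flagged interval and discard all flagged intervals meeting it. Repeat until none remains.

**Return:** The selected intervals.

The ingredients of this algorithm are known. Window labels are used by Hyvärinen and Morioka (2016). The score is that of Baraud and Birgé (2018), and Step 3 follows Baranowski et al. (2019) and Fryzlewicz (2024). Hore and Ramdas (2026) combine an odd–even split with a frozen multiclass classifier to bound the number of change points from below. The role of Theorem 7 is to let us state the guarantee in terms of i.i.d. risk.

Let $p$ be the Bayes class probabilities under $Q$, and define
$$H(\hat p):=\mathbb E_{X\sim Q}\sum_{j=1}^M\Big(\sqrt{p_j(X)}-\sqrt{\hat p_j(X)}\Big)^2.$$
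This is at most the excess logarithmic loss of $\hat p$. For each change point put
$$h_k^2:=\int\big(\sqrt{dP_k}-\sqrt{dP_{k+1}}\big)^2,\qquad\Delta_k:=\min(\alpha_k-\alpha_{k-1},\,\alpha_{k+1}-\alpha_k),$$
and call $\Delta_kh_k^2$ its *energy*.

**Theorem 8.** *Consider a $\Delta$-spaced independent sequence, with $w\le\Delta/8$ and $m$ satisfying (4.1). There is a universal constant $C_*$ for which the following hold.*

*(a) For any classifier, with probability at least $1-\delta$, each of the disjoint intervals returned by Algorithm 2 contains a change point.*

*(b) Call $\alpha_k$ strong if $\Delta_kh_k^2\ge C_*L$. Call it found if it is the only change point in a returned interval of length at most $C_*L/h_k^2$. Suppose that the classifier, trained on $m$ i.i.d. pairs from $Q$, has $H(\hat p)\le\mathcal E$ with probability at least $1-\delta$. Then, with probability at least $1-2\delta$, the conclusion of (a) holds and*
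$$\sum_{k:\ \alpha_k\text{ strong, not found}}\Delta_kh_k^2\le512\,n\,\mathcal E.$$

For example, suppose that the segments have comparable lengths and that all change points are strong with $h_k\ge h$. Then the fraction missed is $O(\mathcal E/h^2)$, however large $K$ is. Here $\mathcal E$ is the risk in the $M$-class problem $Q$, which may depend on $n$.

# 5 Conclusion

For independent observations with unknown change points, the number of i.i.d. draws from the mixture that can be extracted is governed by the comparison of $\Delta\Lambda(m/n)$ with $\log(n/\Delta)$. Ignorance of the change points costs at most a constant factor in the exponent. This gives a black-box route from i.i.d. learning theory to change point detection.

Our constants are large and have not been optimized. We do not know whether a design can match the oracle's constant in the exponent, or whether the term $L\log L$ in Theorem 7 is necessary. The results concern classifiers trained on our subsamples and make no claim about out-of-bag predictions on the full series.

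# A Proofs

## A.1 Proof of Lemma 1

Generate $N$ independently of the data. If it is feasible, choose a corresponding set $A$, and otherwise take $A=\{1,\dots,m\}$. List $A$ in uniformly random order.

The vector of segment counts of $A$ is within total variation distance $\delta$ of the multinomial vector $(S(\alpha_k)-S(\alpha_{k-1}))_k$. Given the counts, the segment labels of $I_1,\dots,I_m$ are in uniformly random order. Given these labels, the observations are independent with the corresponding laws $P_k$, because the indices are distinct. The same two steps applied to multinomial counts produce $P_{(0,n]}^{\otimes m}$. A Markov kernel does not increase total variation distance. □

## A.2 Proof of Lemma 2

We use the fact that if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode (Darroch, 1964).

**Lemma 9.** *Let $V$ be an integer plus a sum of at most $4b$ independent Bernoulli variables, with mean $\mu$, variance at least $b/32$ and mass function $f$. There is a universal $c_0>0$ for which the following hold.*

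*(a) If $y$ is an integer with $|y-\mu|+1\le b/100$, then $f(y),f(y+1)>0$ and*
$$|\log(f(y+1)/f(y))|\le100(|y-\mu|+1)/b.$$

*(b) If $1+|z|\le c_0\sqrt b$ and $y$ is the $\Phi(z)$-quantile of $V$, then*
$$|y-\mu|\le C\sqrt b\,(1+|z|),\qquad f(y)\ge c\,\varphi(z)/\sqrt b.$$

*Proof.* The tilted law $f_\theta(j)\propto f(j)e^{\theta j}$ is again a shifted Bernoulli sum. Tilting multiplies each Bernoulli variance by at least $e^{-|\theta|}$. For $|\theta|\le1$ the tilted variance, which is the derivative of the tilted mean, therefore lies in $[b/100,b]$.

Hence, for each integer $y$ with $|y-\mu|\le b/100$, some $\theta_y\in[-1,1]$ gives tilted mean $y$. It has the sign of $y-\mu$ and satisfies
$$|y-\mu|/b\le|\theta_y|\le100|y-\mu|/b.$$
Since $y$ is a mode of $f_{\theta_y}$, we have $f(y)>0$ and
$$f(j)\le f(y)e^{\theta_y(y-j)}\quad\text{for all }j. \tag{A.1}$$
Applying this at $y$ and $y+1$ gives $-\theta_{y+1}\le\log(f(y+1)/f(y))\le-\theta_y$, which proves (a).

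For (b), put $x:=|y-\mu|/\sqrt b$. Both $\mathbb P(V\le y)$ and $\mathbb P(V\ge y)$ are at least $\Phi(-|z|)\ge ce^{-z^2}$. By Hoeffding's inequality, one of them is at most $e^{-x^2/2}$. Thus $x\le C(1+|z|)$, and $\theta_y$ exists if $c_0$ is small.

Chebyshev's inequality shows that the largest mass of $f_{\theta_y}$ is at least $c/\sqrt b$. By Jensen's inequality,
$$f(y)=f_{\theta_y}(y)\,\mathbb Ee^{\theta_y(V-y)}\ge cb^{-1/2}e^{-100x^2}.$$
This proves the claim if $|z|\le1$ or $x\le|z|/15$. In the remaining case, sum (A.1) over the tail that starts at $y$ and points away from $\mu$. Together with Mills' inequality this gives
$$\frac{\varphi(z)}{2|z|}\le\Phi(-|z|)\le\frac{f(y)}{1-e^{-|\theta_y|}}\le\frac{2\sqrt b}{x}f(y),$$
so $f(y)\ge\varphi(z)/(60\sqrt b)$. □

**Exactness.** Given the tags, the $T_r$ are independent and uniform on their windows. Change points are at least $2b$ apart, so the interior of a window contains at most one. The variables $S(\alpha_k)$ are therefore conditionally independent.

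Likewise, each $G_j$ has a nonzero coefficient in at most one $Z(\alpha_k)$. The variables $\Phi(Z(\alpha_k))$ are thus independent, uniform, and independent of the tags. It follows that $(N(\alpha_k))_k$ and $(S(\alpha_k))_k$ have the same conditional law.

**The good event.** Let $\eta:=c_1(1-\rho)$ for a small universal constant $c_1$. The $O(\cdot)$ constants below are universal and do not depend on $c_1$. Let $m_j$ be the number of points tagged with $W_j$. Its mean is $\rho|W_j|/2\le b$. By Bernstein's inequality and the Gaussian tail bound, the event
$$\big|m_j-\rho|W_j|/2\big|\le\eta b,\qquad|G_j|\le\eta\sqrt b\qquad(j=0,\dots,B) \tag{A.2}$$
fails with probability at most $4(B+1)e^{-\eta^2b/3}$. This has the required form. It exceeds one if $\eta^2b<1$, so we may assume $\eta^2b\ge1$. We show that (A.2) implies feasibility.

Condition on the tags. Write $p_r(s):=\mathbb P(T_r\le s)$ and $\mu(s):=\sum_rp_r(s)$, and let $f_s$ be the mass function of $S(s)$. Away from the multiples of $b$, (A.2) gives
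$$\mu'(s)=\sum_rp_r'(s)=\rho+O(\eta). \tag{A.3}$$

For $s=(j+\theta)b\in[\Delta,n-\Delta]$, the variable $S(s)$ is a constant plus independent $\mathrm{Bin}(m_j,(1+\theta)/2)$ and $\mathrm{Bin}(m_{j+1},\theta/2)$ variables, with $m_j,m_{j+1}\in[b/4,2b]$. Its variance is at least $b/16$. Since $b\ge\eta^{-2}$ is large, Lemma 9 applies to $S(s)$, and also to $S(s)$ with any one point removed.

We have $|Z(t)|\le2\eta\sqrt b$, so Lemma 9(b) yields
$$N(t)=\mu(t)+O(\eta b)\qquad(\Delta\le t\le n-\Delta). \tag{A.4}$$

**The increments.** Fix an integer $t\in[\Delta,n-\Delta)$, and put $y:=N(t)$ and $z:=Z(t)$. Let $f_s^{(r)}$ be the mass function of $S(s)$ without point $r$. Then
$$f_s(i)=(1-p_r(s))f_s^{(r)}(i)+p_r(s)f_s^{(r)}(i-1),\qquad\partial_sF_s(i)=-\sum_rp_r'(s)f_s^{(r)}(i).$$
For $s\in[t,t+1]$ and $|i-y|\le1$, the first identity, (A.4) and Lemma 9(a) show that both $f_s^{(r)}(i)$ and $f_s(i)$ equal $(1+O(\eta))f_s(y)$. By (A.3),
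$$\partial_sF_s(i)=-(\rho+O(\eta))f_s(y).$$
Subtracting the cases $i=y$ and $i=y-1$ gives $\partial_sf_s(y)=O(\eta)f_s(y)$, and hence $f_s(y)=(1+O(\eta))f_t(y)$. Integrating over $s$, we obtain
$$\begin{aligned}F_{t+1}(y-1)&=F_t(y-1)-(\rho+O(\eta))f_t(y),\\F_{t+1}(y+1)&=F_t(y)+(1-\rho+O(\eta))f_t(y).\end{aligned} \tag{A.5}$$

By (A.2), $|Z(t+1)-z|\le3\eta/\sqrt b$. Between $z$ and $Z(t+1)$ the Gaussian density is at most $e^{6\eta^2}\varphi(z)$. Lemma 9(b) therefore gives
$$|\Phi(Z(t+1))-\Phi(z)|=O(\eta)f_t(y).$$
Since $F_t(y-1)<\Phi(z)\le F_t(y)$, this and (A.5) imply, for small $c_1$,
$$F_{t+1}(y-1)<\Phi(Z(t+1))\le F_{t+1}(y+1).$$
Thus $N(t+1)\in\{y,y+1\}$.

Finally, (A.3) and (A.4) show that $N(\Delta)$ and $m-N(n-\Delta)$ both equal $(\rho+O(\eta))\Delta$. For small $c_1$ they lie in $[0,\Delta]$, so the required numbers of indices can be placed at the two ends. □

## A.3 Proof of Lemma 3

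**Exactness.** The joint mass function of $(\xi,\tau)$ is proportional to
$$\mathbf 1\Big\{\sum_i\xi_i=m\Big\}\prod_{i=1}^n\frac1{\xi_i!}\prod_{j=1}^B\omega_j(\tau_j,\xi), \tag{A.6}$$
where $\omega_j$ is the selection probability in zone $j$. It depends only on sites within distance $\kappa$ of that zone, and these lie in $C_{j-1}\cup C_j$.

We have $2b<\tau_1\le3b$ and $n-4b<\tau_B\le n-b$. Two adjacent inner cells have total length less than $5b$. Since $\Delta\ge6b$, the change points lie in distinct, pairwise non-adjacent inner cells.

Condition on $\tau$, on all cell totals, and on the contents of all cells without a change point. By (A.6), the contents of the remaining cells are independent, and each has the conditional law used in the definition of $N$. The $U_j$ are independent, so $N$ is exact.

**The good event.** Suppose that every $4b$ consecutive sites contain at most $\kappa$ points. Each such interval lies in one of at most $n/b$ fixed intervals of length at most $8b$. The failure probability is therefore at most
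$$\frac nb\Big(\frac{8e\rho b}{\kappa+1}\Big)^{\kappa+1}\le\frac nb(800e\rho)^{\kappa+1}\le\frac nb\rho^{b/200}.$$
Since $b\ge\Delta/7$, it remains to prove feasibility on this event. The two end cells have at most $\kappa$ points and at least $b$ sites, so only the inner cells need attention.

**The conditional law in a cell.** Fix an inner cell and number its sites $1,\dots,\ell$, where $\ell>b$. It contains $k\le\kappa$ points. Under any rearrangement of these points, the two cells surrounding either adjacent zone contain at most $2\kappa$ points.

At most $2\kappa$ sites of that zone violate the forward condition for a cut. Indeed, take the leftmost violating site $t$ and an interval $(t,t+i]$ with more than $i$ points. Discard the sites $t,\dots,t+i-1$ and repeat. The intervals obtained are disjoint, so the number of discarded sites is at most the number of points. The backward condition is symmetric. The zone therefore has between $b-4\kappa$ and $b$ cuts.

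Call a placement of $k$ numbered points in the cell *admissible* if, for every $i$, the first $i$ sites and the last $i$ sites each contain at most $i$ points. By (A.6), the conditional law in the cell is that of a uniform admissible placement, reweighted by a positive function whose maximum is at most $(b/(b-4\kappa))^2\le2$ times its minimum.

**A stochastic comparison.** Let $V_t$ count the points in the first $t$ sites. Since $V_t\le V_{t+1}$, the increments of $N$ are nonnegative. They are at most one if $V_{t+1}$ is stochastically dominated by $V_t+1$. This is equivalent to
$$\mathbb P(V_t<y<V_{t+1})\le\mathbb P(V_t=V_{t+1}=y)\quad\text{for all integers }y. \tag{A.7}$$

Let $D(a,a')$ be the number of admissible placements with $y-a$ points to the left of site $t+1$, with $a+a'$ points on it, and with $k-y-a'$ points to its right. In view of the reweighting bound, it suffices to show
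$$\sum_{a,a'\ge1}D(a,a')\le\tfrac12D(0,0). \tag{A.8}$$
By reflection we may assume $t\le(\ell-1)/2$, so that at least $b/2$ sites lie to the right of $t+1$. We may also assume $1\le y\le t$ and $y<k$, since otherwise the sum is zero.

For $i\le t$, the number of placements of $i$ numbered points on $t$ sites with at most $s$ points in the first $s$ sites, for every $s$, is
$$A(i)=(t+1-i)(t+1)^{i-1}.$$
This is the parking function formula of Konheim and Weiss (1966). It implies
$$\frac{A(y-a)}{(y-a)!}\le(a+1)\frac{A(y)}{y!}.$$

Let $E(a')$ count the placements of $k-y-a'$ numbered points on $\{t+2,\dots,\ell\}$ that satisfy the admissibility constraints there, given $y+a'$ points further left. At least $b/4$ of these sites are neither among the first $k$ nor among the last $k$ sites of the cell. Adding $a'$ points at such sites gives a placement counted by $E(0)$. Hence $E(0)\ge(b/4)^{a'}E(a')$. Since $4k/b\le1/25$,
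$$\frac{E(a')}{(k-y-a')!}\le25^{-a'}\frac{E(0)}{(k-y)!}.$$

Now
$$D(a,a')\le\frac{k!\,A(y-a)\,E(a')}{(y-a)!\,(a+a')!\,(k-y-a')!}.$$
Equality holds for $a=a'=0$, because the constraints from the right end involve only the last $k$ sites. Therefore
$$\sum_{a,a'\ge1}D(a,a')\le D(0,0)\sum_{a,a'\ge1}\frac{(a+1)25^{-a'}}{(a+a')!}\le\frac{e-1}{24}D(0,0).$$
This proves (A.8), and with it (A.7). □

## A.4 Proof of Theorem 4

The cases $n<2\Delta$ and $m=n$ are trivial. In the remaining cases we use Lemma 1.

- If $\rho\ge1/2$, apply Lemma 2 and $\Lambda(\rho)\le(1-\rho)^2$.
- If $\rho_0<\rho<1/2$, keep the first $m$ indices of the dense design of size $\lceil n/2\rceil\le2n/3$. Its error is at most $C(n/\Delta)e^{-c\Delta}$, and $\Lambda(\rho)\le\Lambda(\rho_0)$.
- If $\rho\le\rho_0$ and $\Delta\ge600$, apply Lemma 3 and $\Lambda(\rho)\le\log(1/\rho)$.
- If $\rho\le\rho_0$ and $\Delta<600$, take $N=S$. A repeated index has probability at most $n\rho^2/2\le300(n/\Delta)\rho^{\Delta/300}$. □

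## A.5 Proof of Theorem 5

Take $K=\lfloor n/\Delta\rfloor$ segments, of which the first $K-1\ge n/(2\Delta)$ have length exactly $\Delta$. Independently for each $k$, let $P_k$ be uniform on $D$ atoms drawn independently and uniformly from $(k-1,k)$.

Consider the event that all $m$ outputs are distinct atoms and that more than $\Delta$ of them lie in $(k-1,k)$ for some $k<K$. For the output of $\Psi$, this requires an atom that was not observed. Given which atoms were observed and their values, the other atoms have continuous distributions and are independent of the output. The event therefore has probability zero under $\Psi$, for almost every choice of atoms.

Put $q:=\mathbb P(\mathrm{Bin}(m,\Delta/n)>\Delta)$. Multinomial counts $n_k$ satisfy $\mathbb P(n_k\le a_k\text{ for all }k)\le\prod_k\mathbb P(n_k\le a_k)$ (Mallows, 1968). Under $P_{(0,n]}^{\otimes m}$, the event thus has probability at least
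$$1-(1-q)^{K-1}-m^2/D.$$
Letting $D\to\infty$, it remains to show that $q\ge ce^{-C\Delta\Lambda(\rho)}$.

If $\rho\le1/2$, split the $m$ trials into $\Delta+1$ groups, each of size at least $m/(2\Delta+2)$. Each group contains a success with probability at least $1-e^{-\rho/4}\ge\rho/5$. Hence $q\ge(\rho/5)^{\Delta+1}$, and $\log(5/\rho)\le C\Lambda(\rho)$ in this range.

If $\rho>1/2$, we use the inequality of Slud (1977): for $p\le1/4$ and an integer $y$ with $mp\le y\le m$,
$$\mathbb P(\mathrm{Bin}(m,p)\ge y)\ge\Phi(-z),\qquad z:=\frac{y-mp}{\sqrt{mp(1-p)}}.$$
For $p=\Delta/n$ and $y=\Delta+1$ we have $z^2\le C(1+\Delta(1-\rho)^2)$. The claim follows from $\Phi(-z)\ge ce^{-z^2}$ and $(1-\rho)^2\le2\Lambda(\rho)$. □

## A.6 Proof of Corollary 6

By Theorem 4, it suffices for attainability that $c\Delta\Lambda(\rho)\ge2\log n$. Under the three sufficient conditions, this is achieved respectively by taking $1-\rho$ to be a large multiple of $\sqrt{\log n/\Delta}$, by taking $\rho$ to be a small constant, and by taking $\Delta$ to be a large multiple of $1/\gamma$.

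In each converse, there is a subsequence along which $\Delta=O(\log n)$, $m>\Delta$ and $\Delta\Lambda(\rho)=o(\log n)$. Along it, the bound in Theorem 5 tends to one. □

## A.7 Proof of Theorem 7

**The weights.** Put $\mu:=m/M$ and $\bar k:=\lceil\mu+\sqrt{2\mu L}+L\rceil$. For $q\in(0,1)$, let $a(q)$ be the largest integer $r$ with $\mathbb P(\mathrm{Bin}(\bar k,q)\ge r)\ge e^{-L}$. Define
$$g(p):=\int_0^p\max\Big\{\frac{a(q)}q,\frac{a(1-q)}{1-q}\Big\}\,dq.$$
The integrand is positive, and
$$g(1)\le\bar k+2\int_0^1\frac{(a(q)-\bar kq)_+}q\,dq.$$

For $q\ge L/(e\bar k)$, Bernstein's inequality gives $a(q)-\bar kq\le\sqrt{2\bar kqL}+L\le C\sqrt{\bar kqL}$. This range contributes at most $C\sqrt{\bar kL}$ to the integral.

For smaller $q$, write $q=(L/\bar k)e^{-y}$ with $y>1$. If $r>2L/y$, then
$$\mathbb P(\mathrm{Bin}(\bar k,q)\ge r)\le(e\bar kq/r)^r\le e^{-ry/2}<e^{-L},$$
where we used $ey/2\le e^{y/2}$. Thus $a(q)\le2L/y$, and $a(q)=0$ for $y>2L$. This range contributes at most $2L\log(2L)$.

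By (4.1), with a sufficiently large constant there, we conclude that
$$g(1)\le\mu+C\sqrt{\mu L}+CL\log L\le w.$$
Let $\pi$ be the law of $\lceil g(V)\rceil$ for $V$ uniform on $(0,1)$.

**The design.** Draw multinomial counts $(m_1,\dots,m_M)$ with $m$ trials and equal probabilities, and independent uniform variables $U_1,\dots,U_M$. In window $j$, write $k=m_j$ and $U=U_j$, and define $\beta_1<\dots<\beta_k$ by
$$\mathbb P(\mathrm{Bin}(k,\beta_r)\ge r)=U.$$
Select the sites $(j-1)w+\lceil g(\beta_r)\rceil$ for $r=1,\dots,k$.

Let $p_t:=\pi_1+\dots+\pi_t$. At least $r$ selections fall in the first $t$ sites of the window exactly when $\beta_r\le p_t$, that is, when $U\le\mathbb P(\mathrm{Bin}(k,p_t)\ge r)$. Their number is therefore $\mathrm{Bin}(k,p_t)$.

Each window meets at most two segments. Consequently, the counts on all intersections of windows with segments are exactly multinomial, with the probabilities prescribed by $Q$. By the argument of Lemma 1, it remains to bound the probability of a repeated site.

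**Distinctness.** With probability at least $1-3Me^{-L}$, all $m_j\le\bar k$ and all $U_j\in[e^{-L},1-e^{-L}]$. Work on this event, and fix a window and $1\le r<k$. For $p\in[\beta_r,\beta_{r+1}]$, put
$$\theta(p):=\frac{\mathbb P(\mathrm{Bin}(k,p)\ge r)-U}{\mathbb P(\mathrm{Bin}(k,p)=r)}.$$
This function takes values in $[0,1]$, with $\theta(\beta_r)=0$ and $\theta(\beta_{r+1})=1$. Differentiation gives
$$\theta'(p)=(1-\theta(p))\frac rp+\theta(p)\frac{k-r}{1-p}.$$
On this interval, $\mathbb P(\mathrm{Bin}(k,p)\ge r)\ge U$ and $\mathbb P(\mathrm{Bin}(k,p)\le r)\ge1-U$. Hence $r\le a(p)$ and $k-r\le a(1-p)$, so $\theta'\le g'$. It follows that $g(\beta_{r+1})-g(\beta_r)\ge1$, and the selected sites are distinct. □

## A.8 Proof of Theorem 8

Condition on $\hat p$, which is independent of the even-indexed observations.

**False positives.** On an interval without a change point, the $Y_i$ are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the probability of the inequality in Step 2 by $e^{-L}$. There are at most $n^4$ choices of $(t,d,j,j')$, which proves (a).

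**Accurate windows give good scores.** Let $r_j$ be the density of $R_j$ with respect to a measure dominating all $P_k$, and let $\|\cdot\|$ be the corresponding $L^2$ norm. Put $f_j:=\hat p_j\sum_ir_i$ and $e_j:=\|\sqrt{r_j}-\sqrt{f_j}\|$. Since $p_j=r_j/\sum_ir_i$,
$$\sum_{j=1}^Me_j^2=MH(\hat p). \tag{A.9}$$

Call $\alpha_k$ *visible* if there are training windows $j$ inside segment $k$ and $j'$ inside segment $k+1$ with $e_j,e_{j'}\le h_k/8$. For such a pair write
$$u=\sqrt{r_j},\quad v=\sqrt{r_{j'}},\quad u'=\sqrt{f_j},\quad v'=\sqrt{f_{j'}},\quad\psi=\psi_{jj'}.$$
Then $\|u-v\|=h_k$ and $\psi(u'+v')=u'-v'$. Hence
$$\psi(u+v)-(u-v)=(\psi-1)(u-u')+(\psi+1)(v-v'),$$
and the right side has norm at most $h_k/2$. It follows that
$$\int\psi(u^2-v^2)\ge\frac{h_k^2}2,\qquad\int\psi^2(u^2+v^2)\le\frac{9h_k^2}4. \tag{A.10}$$

**Strong visible change points are found.** Let $t=2\lfloor\alpha_k/2\rfloor$ and $d=\lceil C_1L/h_k^2\rceil$, where $C_1>320$ is a large constant. Put $C_*:=12C_1$. If $\alpha_k$ is strong, then $6d\le\Delta_k$.

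The corresponding $Y_i$ are i.i.d. and bounded by $2$ in absolute value. By (A.10), $\mathbb EY_i\ge h_k^2/2$ and $\mathbb EY_i^2\le5h_k^2$. For large $C_1$, Bernstein's inequality gives
$$\sum_iY_i\ge dh_k^2/4,\qquad\sum_iY_i^2\le10dh_k^2$$
with probability at least $1-2e^{-L}$. The interval is then flagged.

By Step 3, some returned interval of length at most $4d$ meets it. That interval lies strictly within distance $6d$ of $\alpha_k$, so it contains no other change point. On the event in (a) it contains $\alpha_k$, which is therefore found.

**Invisible change points.** Since $w\le\Delta/8$, each segment adjacent to $\alpha_k$ contains at least $\Delta_k/(4w)$ complete training windows. If $\alpha_k$ is not visible, then all complete windows in one of these two segments have $e_j^2>h_k^2/64$. Each segment is adjacent to at most two change points. By (A.9) and $Mw\le n$,
$$\sum_{k:\ \alpha_k\text{ not visible}}\Delta_kh_k^2\le512\,w\sum_je_j^2\le512\,nH(\hat p).$$

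Finally, Theorem 7 and the assumed i.i.d. guarantee give $H(\hat p)\le\mathcal E$ except with probability $\delta+3Me^{-L}$. The total failure probability is at most $\delta+(3M+n^4+2n)e^{-L}\le2\delta$. □

# References

Baranowski, R., Y. Chen, and P. Fryzlewicz (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society, Series B 81*, 649–672.

Baraud, Y. and L. Birgé (2018). Rho-estimators revisited: General theory and applications. *The Annals of Statistics 46*, 3767–3804.

Daley, D. J. and D. Vere-Jones (2003). *An Introduction to the Theory of Point Processes, Volume I* (2nd ed.). Springer.

Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *The Annals of Mathematical Statistics 35*, 1317–1321.

Diaconis, P. and D. Freedman (1980). Finite exchangeable sequences. *The Annals of Probability 8*, 745–764.

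Fryzlewicz, P. (2024). Narrowest significance pursuit: Inference for multiple change-points in linear models. *Journal of the American Statistical Association 119*, 1633–1646.

Garg, S., C. Pabbaraju, K. Shiragur, and G. Valiant (2023). Testing with non-identically distributed samples. *arXiv:2311.11194*.

Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. *arXiv:2408.09341*.

Hinkins, S., H. L. Oh, and F. Scheuren (1997). Inverse sampling design algorithms. *Survey Methodology 23*, 11–21.

Hore, R. and A. Ramdas (2026). Distribution-free inference on the number of changepoints. *arXiv:2609.08234*.

Hyvärinen, A. and H. Morioka (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *Advances in Neural Information Processing Systems 29*.

Konheim, A. G. and B. Weiss (1966). An occupancy discipline and applications. *SIAM Journal on Applied Mathematics 14*, 1266–1274.

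Londschien, M. (2019). Random forests and other non-parametric classifiers for multivariate change point detection. *Master Thesis, ETH Zurich*.

Londschien, M., P. Bühlmann, and S. Kovács (2023). Random forests for change point detection. *Journal of Machine Learning Research 24*. arXiv:2205.04997.

Mallows, C. L. (1968). An inequality involving multinomial probabilities. *Biometrika 55*, 422–424.

Moran, P. A. P. (1967). A non-Markovian quasi-Poisson process. *Studia Scientiarum Mathematicarum Hungarica 2*, 425–429.

Slud, E. V. (1977). Distribution inequalities for the binomial law. *The Annals of Probability 5*, 404–412.

Stam, A. J. (1978). Distance between sampling with and without replacement. *Statistica Neerlandica 32*, 81–91.
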